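# Can semiparametric efficiency be read from the pretraining loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

A network pretrained with the Gaussian score targets the posterior mean and variance of an estimand. This target is known to be efficient for certain smooth, locally flat priors, but such conditions cannot be checked for the simulators used in practice. We characterise efficiency for an arbitrary prior and an arbitrary scalar estimand through two numbers. One is the drop in the optimal pretraining loss when the context length doubles. The other is the correlation between the standardised errors on two samples from the same population. If both vanish, the posterior mean is asymptotically linear, its influence function is optimal at almost all populations, its Wald intervals are valid population by population, and a Bernstein–von Mises theorem holds. Up to uniform integrability, the converse also holds. No likelihood, smoothness or differentiability is assumed, and the coverage error obeys a finite-sample bound with a universal constant. For a fixed nonparametric prior and a mild decay rate, the influence function is the classical efficient one. When the loss grows with the context length instead, we bound the cost of reducing the bias by a binary relative entropy, and Gaussian series priors attain the bound.

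*Keywords:* amortised inference, Bernstein–von Mises theorem, efficiency, Hoeffding decomposition, pretrained model

## 1 Introduction

Efficient semiparametric estimators are usually built from an efficient influence function (EIF), derived for a specified model and estimand (Bickel et al., 1993). Yan, Zhu, Shi and Wang (2026) showed that pretraining can replace this derivation. They train a Transformer on simulated datasets of several lengths, using the true parameter as the label and a Gaussian score as the loss. The output is efficient, and its Wald intervals have asymptotically exact coverage at all but a vanishing proportion of populations.

Their proof requires the simulator to be close to a Gaussian series prior on an exponential family of slowly growing dimension. Their experiments use real tables, random causal graphs and random neural networks, which have no tractable likelihood or tangent space. Other semiparametric Bernstein–von Mises (BvM) theorems also start from the structure of the model, as reviewed in Section A of the supplementary material (SM). This suggests a question. Do the quantities produced by pretraining itself determine whether its target is efficient?

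We show that they do, if each simulated population is sampled twice.

- Methodologically, we summarise a simulator by its *loss curve*, the optimal Gaussian score as a function of the context length, and its *twin correlation*, the correlation of the standardised errors on two samples from one population.
- Theoretically, we prove four results. (i) The twin correlation bounds the growth of the loss curve for every prior. (ii) A flat curve and a vanishing twin correlation together characterise efficient inference. In particular, a posterior that is valid population by population and has root-$N$ scaling is automatically efficient. (iii) For a fixed nonparametric prior and a mild decay rate, the resulting influence function is the EIF. (iv) When the curve rises, any network that lowers its twin correlation pays an explicit excess loss.
- Through explicit examples, we show that neither condition in (ii) can be dropped and that the bounds in (i) and (iv) are attained.

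Section 2 gives the framework, Section 3 the results and Section 4 the examples. Section 5 discusses limitations. Related work and proofs are in the SM.

## 2 Framework and methodology

### 2.1 Problem setup

Let $\pi$ be any prior on the distributions of a standard Borel space. Draw $P\sim\pi$ and then i.i.d. $Z_1,Z_2,\dots$ from $P$. Write $D_n=(Z_1,\dots,Z_n)$ and $\mathbb P_nh=n^{-1}\sum_{i\le n}h(Z_i)$. The symbols $E$, $\Pr$, $o_p$ and $O_p$ refer to this joint law, and $E_P$ is expectation given $P$. Random limits are in probability unless stated otherwise.

The estimand $\beta=\beta(P)$ is real and measurable, with $E\beta^2<\infty$. It may be one coordinate of any query. Define
$$m_n=E(\beta\mid D_n),\qquad S_n=n\operatorname{Var}(\beta\mid D_n),\qquad z_n=\frac{\sqrt n(\beta-m_n)}{\sqrt{S_n}}.$$
Our only other standing assumption is that $E|\log S_n|<\infty$ at the lengths considered. By construction,
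$$E(z_n\mid D_n)=0,\qquad E(z_n^2\mid D_n)=1.\tag{2.1}$$

A *network* is a permutation-invariant measurable map $f=(f^\beta,f^V)$ of the sample, with $f^V>0$. Its standardised error is $z_n^f=\sqrt n(\beta-f^\beta)/\sqrt{f^V}$. We consider networks with $E|\log f^V|+E(z_n^f)^2<\infty$. The pretraining risk of Yan et al. (2026) at length $n$ is
$$R_n(f)=\tfrac12E\log f^V+\tfrac12E(z_n^f)^2.$$
It is minimised by the *target* $(m_n,S_n)$, with minimum $R_n=\frac12E\log S_n+\frac12$.

### 2.2 Two summaries of a simulator

**Step 1: Record the loss curve.** This is the sequence $n\mapsto R_n$. Because $S_n$ is scaled by $n$, the curve is flat when the posterior variance is proportional to $1/n$.

**Step 2: Record the twin correlation.** Draw two independent samples of size $n$ from the same $P$, with standardised errors $z$ and $z'$ under $f$. Set
$$\rho_n(f)=\frac{E(zz')}{Ez^2}=\frac{E(E_Pz)^2}{Ez^2}\in[0,1].$$
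This is the share of the squared standardised error that is due to frequentist bias. We write $\rho_n$ for its value at the target.

**Step 3: Combine them.** The *defect* at length $N$ is
$$\varepsilon_N=\rho_N+(R_N-R_{2N})_++N^{-1}.$$
Define $\varepsilon_N(f)$ in the same way from $\rho_N(f)$, $R_N(f)$ and $R_{2N}(f)$. It can be estimated from forward passes and labels alone.

## 3 Theoretical results

Throughout, $C$ denotes a universal constant that may change between occurrences, and $\Phi$ is the standard normal distribution function. Except in Section 3.3, the sample space, prior and estimand may all depend on $N$.

### 3.1 The loss curve and the twin correlation

**Theorem 1 (Loss curve inequality).** *For every network $f$ and all $M\ge n\ge1$,*
$$R_M\le R_n(f)+\frac12\log\Big\{1+\Big(\frac Mn-1\Big)\rho_n(f)\Big\}.\tag{3.1}$$

Taking $f$ to be the target shows that the loss curve can rise only through bias. Without bias the curve cannot rise, so a flat curve is the extreme case. The next subsection shows that this case has a rigid structure.

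### 3.2 Efficiency under a flat loss curve

Define the normalised Hájek projection
$$\gamma_P(x)=\sqrt N\{E_P(z_N\mid Z_1=x)-E_Pz_N\}.$$

**Theorem 2 (Finite-sample linearity and coverage).** *For every prior, estimand and $N\ge1$,*
$$E\Big\{z_N-\frac1{\sqrt N}\sum_{i\le N}\gamma_P(Z_i)\Big\}^2+E\Big(\sqrt{S_{2N}/S_N}-1\Big)^2\le C\varepsilon_N,\tag{3.2}$$
$$E|E_P\gamma_P^2-1|+E\sup_t|\Pr(z_N\le t\mid P)-\Phi(t)|\le C\varepsilon_N^{1/10}.\tag{3.3}$$

The last term bounds the coverage error of Wald intervals conditional on the population, at all levels at once. It may be surprising that normality follows, since $\varepsilon_N$ involves no moment of $z_N$ above the second. The proof shows that a flat curve makes the individual values $\gamma_P(Z_i)$ recoverable from the data. A large value would then reveal part of the estimation error, which (2.1) forbids. The Lindeberg condition is therefore a conclusion of the argument.

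For the asymptotic statement, call a sequence of functions $\varphi=\varphi_{N,P}$ *Lindeberg at scale* $V=V_N(P)$ if
$$E_P\varphi=0,\qquad E_P\varphi^2=O_p(V),\qquad E_P\Big[\frac{\varphi^2}V\min\Big(1,\frac{|\varphi|}{\sqrt{NV}}\Big)\Big]\to0.$$

**Theorem 3 (Characterisation of efficient targets).** *As $N\to\infty$, the following are equivalent.*

*(a) $\rho_N\to0$ and $S_{2N}/S_N\to1$.*

*(b) $\sup_t|\Pr(z_N\le t\mid P)-\Phi(t)|\to0$ and $S_{2N}/S_N\to1$.*

*(c) There are functions $\psi=\psi_{N,P}$ such that $V=E_P\psi^2$ is positive with probability tending to one, $\psi$ is Lindeberg at scale $V$, and for every sequence $n\in[N,2N]$,*
$$m_n=\beta+\mathbb P_n\psi+o_p\big(\sqrt{V/N}\big),\qquad S_n/V\to1.\tag{3.4}$$

*They hold if $\varepsilon_N\to0$. Conversely, they imply $\varepsilon_N\to0$ if $\log(S_{2N}/S_N)$ is uniformly integrable. They also imply the following.*

*(d) (BvM theorem.) $\sup_t|\Pr(z_N\le t\mid D_N)-\Phi(t)|\to0$. Hence every estimator $T_N$ satisfies, for each $t>0$,*
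$$\Pr\big(|T_N-\beta|\le t\sqrt{V/N}\big)\le2\Phi(t)-1+o(1).$$

*(e) (Optimality population by population.) If an estimator satisfies $T_N=\beta+\mathbb P_N\varphi+o_p(\sqrt{V/N})$, with $\varphi$ Lindeberg at scale $V$, then*
$$E_P\varphi^2=V+E_P(\varphi-\psi)^2+o_p(V).$$

Part (e) is the Pythagorean identity that distinguishes the EIF among influence functions. No competing asymptotically linear estimator has a smaller variance on a set of populations of non-vanishing probability. Efficiency here is relative to the populations that the simulator generates, so a regular parametric simulator gives a parametric bound.

The priors of Yan et al. (2026) are one instance. Their Theorem 1, applied at lengths $N$ and $2N$, and the normal approximation in the proof of their Theorem 3 give (b). As in their work, convergence in probability transfers by Cauchy–Schwarz to evaluation distributions $\nu$ with bounded $\chi^2(\nu\|\pi)$.

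For a well-trained network, the defect can be measured on the network itself.

**Corollary 1 (Pretrained networks).** *Let $\eta_N=\max_{n\in\{N,2N\}}\{R_n(f)-R_n\}$. Then*
$$E\sup_t|\Pr(z_N^f\le t\mid P)-\Phi(t)|\le C\{\varepsilon_N(f)+\eta_N\}^{1/10}.$$
*If $\varepsilon_N(f)+\eta_N\to0$, then (a)–(e) hold, and $(f^\beta,f^V)$ satisfies (3.4) at $n=N$.*

### 3.3 A fixed prior and the efficient influence function

Theorem 3 lets $\psi$ depend on $N$. We now fix $\pi$ and $\beta$ and identify its limit. For a bounded function $h$, let $dP^{th}\propto e^{th}dP$. Call $h$ a *free direction* if the law of $P^{th}$ under $P\sim\pi$ tends to $\pi$ in total variation as $t\to0$.

**Theorem 4 (Recovery of the EIF).** *Let $\pi$ and $\beta$ be fixed.*

*(i) If $\sum_j\rho_{2^j}<\infty$ and $\inf_nR_n>-\infty$, then (a)–(e) hold.*

*(ii) If $\sum_j\varepsilon_{2^j}^{1/2}<\infty$, then (a)–(e) hold with a function $\psi_P$ that does not depend on $N$, and $0<E_P\psi_P^2<\infty$ almost surely.*

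*(iii) Under the condition of (ii), every free direction satisfies*
$$\sqrt N\{\beta(P^{h/\sqrt N})-\beta(P)\}\to E_P(\psi_Ph).$$
*Suppose also that, for almost every $P$, the constants and a fixed countable family of free directions span a dense subspace of $L_2(P)$, and $\beta$ is pathwise differentiable with nonparametric EIF $\psi_P^\star$. Then $\psi_P=\psi_P^\star$ almost surely, so that*
$$m_N=\beta+\mathbb P_N\psi_P^\star+o_p(N^{-1/2}),\qquad S_N\to E_P(\psi_P^\star)^2.$$

The last display is the efficiency property studied by Yan et al. (2026). The condition of (ii) holds whenever $\rho_N$ tends to zero and $R_N$ converges, both at some polynomial rate.

Free directions are common. Suppose that the log density is a random series in a bounded basis, and that each coefficient has a Lebesgue density given the others. Tilting by a basis function translates one coefficient. Since translation is continuous in $L_1$, every basis function is free.

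### 3.4 The cost of reducing bias under a rising loss curve

If the posterior variance decays like $n^{b-1}$ with $b\in(0,1)$, the curve rises like $(b/2)\log n$. This is typical for the value of a regression function at a point. Let
$$\operatorname{kl}(b\|\rho)=b\log\frac b\rho+(1-b)\log\frac{1-b}{1-\rho},\qquad\operatorname{kl}(b\|0)=\infty.$$

**Theorem 5 (Sharp excess loss).** *Suppose that $R_{\lfloor kN\rfloor}-R_N\to(b/2)\log k$ for every $k\ge1$, where $b\in(0,1)$. If networks $f_N$ satisfy $\limsup\rho_N(f_N)\le\rho\le b$, then*
$$\liminf\{R_N(f_N)-R_N\}\ge\tfrac12\operatorname{kl}(b\|\rho).$$
*In particular, $\liminf\rho_N\ge b$. For every $b\in(0,1)$, there is a Gaussian series prior for which the bound is attained at every $\rho\in(0,b]$.*

If $E(z_N^f)^2=1$, then $\exp\{R_N(f)-R_N\}$ is the geometric mean ratio of the network's interval length to the target's. Table 1 evaluates the bound in these terms.

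**Table 1.** Smallest asymptotic inflation of interval length at twin correlation $\rho$.

| Rate of the target | $\rho=0.1$ | $\rho=0.05$ | $\rho=0.01$ |
|---|---|---|---|
| $N^{-3/8}$ ($b=1/4$) | 1.05 | 1.12 | 1.35 |
| $N^{-1/4}$ ($b=1/2$) | 1.29 | 1.51 | 2.24 |

## 4 Examples

### 4.1 Gaussian series priors

Observe $Z=\theta+\zeta\in\mathbb R^{\mathbb N}$, where the coordinates of $\zeta$ are independent standard normals. Let $\theta_j\sim N(0,\lambda_j)$ independently, with $0<\sum_j\lambda_j<\infty$, and let $\beta=\sum_j\theta_j$. Put
$$v(t)=\sum_j\frac{\lambda_j}{1+t\lambda_j},\qquad B(t)=\sum_j\frac{\lambda_j}{(1+t\lambda_j)^2},$$
so that $S_n=nv(n)$.

For $M=kn\ge n$, apply the shrinkage weights of length $M$ to the mean $\bar Z$ of $n$ observations:
$$f^\beta=\sum_j\frac{M\lambda_j}{1+M\lambda_j}\bar Z_j.$$
The mean squared bias is $B(M)$ and the variance is $k\{v(M)-B(M)\}$. Let $L$ be their sum and take $f^V=nL$. Then $\rho_n(f)=B(M)/L$ and
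$$nL\{1+(k-1)\rho_n(f)\}=Mv(M).$$
Hence (3.1) is an equality for all $n\le M$.

Now take $\lambda_j=j^{-1/b}$. Riemann sums and an integration by parts give
$$t^{1-b}v(t)\to c_b=\int_0^\infty\frac{dx}{1+x^{1/b}},\qquad t^{1-b}B(t)\to\int_0^\infty\frac{x^{1/b}\,dx}{(1+x^{1/b})^2}=bc_b.$$
The hypothesis of Theorem 5 therefore holds. With $n=N$ and $M=\lfloor kN\rfloor$,
$$\rho_N(f)\to\frac b{b+k(1-b)}.\tag{4.1}$$

### 4.2 A vanishing twin correlation is not enough

Let $\beta$ be uniform on $[0,1]$, and let $Z-\beta$ be standard exponential. Given $P$, the error $z_N$ converges in law to one minus a standard exponential variable. This limit has mean zero and variance one, so $z_N^2$ is uniformly integrable and $\rho_N\to0$. However, $S_{2N}/S_N\to1/2$, and the limit is not normal.

### 4.3 A flat loss curve is not enough

Draw two lists of independent fair signs, of lengths $J$ and $N^2$, where $J\log J\sim3N/2$. Each observation reveals a uniformly chosen position of each list, together with its sign. Let $\beta$ be the product of the first list plus the product of the second.

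By the coupon collector theorem, with probability tending to one the first product is unknown at length $N$ and known at length $2N$. The second stays unknown. Since $S_n/n\in\{1,2\}$, we get $R_N-R_{2N}\to0$. Yet $z_N=\beta/\sqrt2$ with probability tending to one, so $\rho_N\to1$.

## 5 Discussion

Efficiency of a pretraining target is determined by two averages over simulations. The criterion makes no reference to how the simulator is built, and it uses only two context lengths, such as the lengths 800 and 1600 in the experiments of Yan et al. (2026).

The results have three limitations. First, Corollary 1 requires a small excess risk. Theory can bound this risk, but forward passes alone cannot, so a network's defect does not certify that training has succeeded. Second, the guarantees hold in probability over populations and say nothing about one prescribed population. Third, we do not claim that the exponent $1/10$ is optimal, and we do not treat joint confidence regions for vector estimands.

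---

# Supplementary material

## A Related work

**Semiparametric BvM theorems and pretrained networks.** Bickel and Kleijn (2012) and Castillo and Rousseau (2015) give sufficient conditions based on likelihood expansions and stability of the prior. Rosa (2026) obtains nonasymptotic bounds by Stein's method, using the information geometry of the model. For pretrained networks, Melnychuk et al. (2026a,b) use EIF corrections, and Yan et al. (2026) use a sieve prior. For general priors, Ritov et al. (2014, Theorem 7.1) show that the existence of a uniformly root-$n$ consistent estimator makes the posterior root-$n$ consistent on a set of full prior probability. To our knowledge, Theorems 2 and 3 give the first necessary and sufficient condition for efficiency of the posterior moments under an arbitrary prior.

**Pitman estimators.** The closest precursor is Kagan, Yu, Barron and Madiman (2013, Theorem 4). Using Hoeffding's variance inequality, they show that $n$ times the variance of the Pitman location estimator is nonincreasing, with equality for $n\ge2$ only for Gaussian noise. Theorem 1 uses their averaging argument, extended to allow bias and a data-dependent scale. Theorem 2 is a quantitative analogue of their equality case that needs no location structure. The differential equation in our proof of (d) is in the style of the characterisations of normality in Kagan, Linnik and Rao (1973).

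**Converse results and bias.** Klaassen (1987) showed that locally asymptotically linear estimation requires an estimable influence function. Step 4 below is a Bayesian counterpart. Theorem 4(iii) follows the idea of van der Vaart (1991) that regular estimability forces differentiability. Cox (1993) and Freedman (1999) exhibited coverage failures at prior-typical parameters for Gaussian priors. Low (1995), Pfanzagl (1999) and Derumigny and Schmidt-Hieber (2023) show that bias cannot be negligible at optimal nonparametric rates, in minimax or uniform settings. Theorem 5 is an average-case bound of this kind, with a sharp constant that depends only on the loss curve.

## B Proof for Section 3.1

We write $\|X\|=(EX^2)^{1/2}$, and $|x|$ for the Euclidean norm. The following standard results are applied conditionally on $P$.

**Hoeffding decomposition** (Hoeffding, 1948). A square-integrable $X=X(P,D_n)$ that is symmetric in the sample is a sum of orthogonal components of degrees $0,\dots,n$. Degree zero is $E_PX$, and degree one is $\sum_i\{E_P(X\mid Z_i)-E_PX\}$. Let $a_j$ be their second moments, and let $\bar X$ be the average of $X$ over all $n$-element subsamples of $D_M$. Then
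$$E\bar X^2=\sum_ja_j\binom nj\Big/\binom Mj\le\sum_ja_j(n/M)^j.\tag{B.1}$$

**Efron–Stein inequality** (Efron and Stein, 1981). If $X$ is a function of independent variables and $X_i$ does not depend on the $i$th, then $\operatorname{Var}X\le\sum_iE(X-X_i)^2$.

**Berry–Esseen inequality** (Feller, 1968). For independent centred $X_i$ with $\sum_iEX_i^2=1$,
$$\sup_t\Big|\Pr\Big(\sum_iX_i\le t\Big)-\Phi(t)\Big|\le C\sum_iE\{X_i^2\min(1,|X_i|)\}.\tag{B.2}$$

**Proof of Theorem 1.** Let $\bar z$ average $z_n^f$ over the $n$-element subsamples of $D_M$. Then $\bar z=A\beta-A'$, where $A$ and $A'$ are functions of $D_M$, and $A$ is the average of $(n/f^V)^{1/2}$. Thus $E(\bar z^2\mid D_M)\ge A^2S_M/M$. Applying Jensen's inequality to the expectation and then to the average,
$$\log E\bar z^2\ge E\log S_M-E\log f^V+\log(n/M).$$
By (B.1),
$$\frac MnE\bar z^2\le E(z_n^f)^2\Big\{1+\Big(\frac Mn-1\Big)\rho_n(f)\Big\}.$$
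Combining these with $\log E(z_n^f)^2\le E(z_n^f)^2-1$ gives (3.1). ∎

## C Proofs for Section 3.2

Let $z$ and $z'$ be the target's standardised errors on the two halves of $D_{2N}$. Write $y=z_{2N}$ and $\rho=\rho_N$. For an $N$-element subset $I$ of $\{1,\dots,2N\}$, let $z_I$ and $S_I$ be computed on that subsample, and put $r_I=(S_{2N}/S_I)^{1/2}$. Let $r,r'$ be its values on the two halves, and let $\bar r=(r+r')/2$.

Define the orthogonal projection $QX=X-E(X\mid D_{2N})$. Since $z_I$ is affine in $\beta$ given the data,
$$Qz_I=r_Iy/\sqrt2.\tag{C.1}$$
By (2.1), $\|gy\|=\|g\|$ for every function $g$ of $D_{2N}$. Finally, set
$$\sigma^2=E_P\gamma_P^2,\qquad U_n=\frac1{\sqrt n}\sum_{i\le n}\gamma_P(Z_i),\qquad\xi_i=\frac{\gamma_P(Z_i)}{\sqrt{2N}},\qquad W=U_{2N}=\sum_{i\le2N}\xi_i.$$

### C.1 Proof of Theorem 2

We prove the bounds with $\varepsilon_N$ replaced by
$$\kappa=\rho+E(r-1)^2+(1-Er)_++N^{-1}.$$

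**Step 1: $\kappa\le C\varepsilon_N$, and $\kappa\to0$ under (a).** The variable $U=(z+z')/\sqrt2$ has $\|U\|^2=1+\rho$ and $QU=\bar ry$. Therefore
$$E\bar r^2\le1+\rho,\qquad Er\le1+\rho/2,\qquad E(\bar r-1)^2\le\rho+2(1-Er).\tag{C.2}$$
We also have
$$(r-1)^2\le9(\sqrt r-1)^2+9(\bar r-1)^2.\tag{C.3}$$
Indeed, the first term suffices when $r\le4$, and $\bar r-1\ge r/2-1\ge(r-1)/3$ when $r>4$.

Let $\Delta=R_N-R_{2N}=-E\log r$. Then $1-Er\le\Delta$. Since $(\sqrt r-1)^2\le r-1-\log r$, also $E(\sqrt r-1)^2\le\rho/2+\Delta$. With (C.2) and (C.3), this gives $\kappa\le C\varepsilon_N$.

Under (a), $r\to1$, and $r$ is bounded in $L_2$ by (C.2). Hence $Er\to1$ and $E(\sqrt r-1)^2\to0$, and the same inequalities give $\kappa\to0$.

The left sides of (3.2) and (3.3) are bounded by a universal constant, so we assume $\kappa\le1$ from now on.

**Step 2: Linearity at length $N$.** Let $a_j$ be the Hoeffding second moments of $z$, and put $H=\sum_{j\ge2}a_j$. Then $a_0=\rho$ and $a_1=E\sigma^2=1-\rho-H$. For the average $\bar z$ of all the $z_I$, (C.1) and (B.1) give
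$$\frac12-\kappa\le\frac{(Er)^2}2\le\|Q\bar z\|^2\le\|\bar z\|^2\le\frac12+\frac\rho2-\frac H4.$$
Thus $H\le6\kappa$, and
$$\|z-U_N\|^2=1-E\sigma^2\le7\kappa.\tag{C.4}$$
This proves (3.2).

**Step 3: The same linear term at length $2N$.** By (C.4), $\|U-W\|\le C\sqrt\kappa$. Moreover,
$$\|U-QU\|^2=1+\rho-E\bar r^2\le3\kappa,\qquad\|QU-y\|=\|\bar r-1\|\le\sqrt\kappa.$$
Hence
$$\|y-W\|\le C\sqrt\kappa.\tag{C.5}$$

**Step 4: The data determine the influence values.** Let $s_i$ equal $1$ on the first half and $-1$ on the second. By (C.1), $\|Q(z-z')\|\le C\sqrt\kappa$. So (C.4) gives $\|\sum_is_iQ\xi_i\|^2\le C\kappa$.

The variables $Q\xi_i$ are exchangeable. Write $\alpha=\|Q\xi_1\|^2$ and $\alpha'=E(Q\xi_1\,Q\xi_2)$. Then
$$2N(\alpha-\alpha')=\Big\|\sum_is_iQ\xi_i\Big\|^2\le C\kappa,\qquad2N\alpha+2N(2N-1)\alpha'=\|QW\|^2\le1.$$
It follows that $2N\alpha\le C\kappa+1/(2N-1)\le C\kappa$. For the vectors $\xi=(\xi_i)_{i\le2N}$ and $\hat\xi=E(\xi\mid D_{2N})$, this reads
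$$E|\xi-\hat\xi|^2\le C\kappa.\tag{C.6}$$

**Step 5: The Lindeberg condition.** For $x\in\mathbb R^{2N}$, let $F(x)=|x^+|-|x^-|$, where $x^\pm$ are the coordinatewise positive and negative parts. The function $F$ is 2-Lipschitz, and $|F(x)|\le|x|$. By (2.1), $E\{yF(\hat\xi)\}=0$. Hence (C.5) and (C.6) give
$$E\{WF(\xi)\}\le\|W-y\|\,\|F(\xi)\|+\|F(\xi)-F(\hat\xi)\|\le C\sqrt\kappa.$$

Let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate set to zero. Given $P$, the coordinates are independent and centred, so $E\{\xi_iF(\xi^{(i)})\}=0$. If $\xi_i>0$, then
$$\xi_i\{F(\xi)-F(\xi^{(i)})\}=\xi_i\Big(|\xi^+|-\sqrt{|\xi^+|^2-\xi_i^2}\Big)\ge\frac{|\xi_i|^3}{2|\xi|}.$$
The same lower bound holds for $\xi_i<0$ by symmetry. Summing over $i$, with $0/0=0$, we obtain
$$\Lambda:=E\sum_i\frac{|\xi_i|^3}{|\xi|}\le C\sqrt\kappa.$$

Define
$$\ell=\sigma^{-2}\sum_iE_P\{\xi_i^2\min(1,|\xi_i|/\sigma)\}\le1,$$
with $\ell=1$ if $\sigma=0$. Jensen's inequality over the other coordinates gives
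$$E_P\frac{|\xi_i|^3}{|\xi|}\ge E_P\frac{|\xi_i|^3}{(\xi_i^2+\sigma^2)^{1/2}}.$$
Therefore
$$E(\sigma^2\ell)\le\sqrt2\,\Lambda\le C\sqrt\kappa.\tag{C.7}$$

**Step 6: The conditional variance is close to one.** By the Efron–Stein inequality,
$$\operatorname{Var}_P|\xi|\le\sum_iE_P\big(|\xi|-|\xi^{(i)}|\big)^2\le\sum_iE_P\frac{\xi_i^4}{|\xi|^2}\le\sum_iE_P\frac{|\xi_i|^3}{|\xi|}.$$
Since $E_P|\xi|^2=\sigma^2$,
$$E_P(|\xi|-\sigma)^2=2\sigma(\sigma-E_P|\xi|)\le2\operatorname{Var}_P|\xi|.$$
Together with (C.6), this shows that the statistic $\hat\sigma=|\hat\xi|$ satisfies $\|\hat\sigma-\sigma\|\le C\kappa^{1/4}$.

Let $g(x)=1-1/\max(x,1)$ for $x\ge0$. Then $0\le g\le1$ and
$$\max(x,1)\,|g(x)-g(x')|\le|x-x'|.$$
By (2.1), $E\{y^2g(\hat\sigma)\}=Eg(\hat\sigma)$. So (C.5) gives
$$E\{W^2g(\hat\sigma)\}\le Eg(\sigma)+C\kappa^{1/4}.$$

For a lower bound, take $K\ge1$. By (B.2) and the Gaussian tail,
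$$E_P\min(W^2,K\sigma^2)\ge\sigma^2(1-CK^{-4}-CK\ell).$$
Using (C.7), we get
$$\begin{aligned}E\{W^2g(\hat\sigma)\}&\ge E\{\min(W^2,K\sigma^2)g(\sigma)\}-KE(\sigma|\hat\sigma-\sigma|)\\&\ge E\{\sigma^2g(\sigma)\}-CK^{-4}-CK\kappa^{1/4}.\end{aligned}$$
Comparing the two bounds with $K=\kappa^{-1/20}$ yields
$$E(\sigma-1)_+^2\le E\{(\sigma^2-1)g(\sigma)\}\le C\kappa^{1/5}.$$
By Cauchy–Schwarz, $E(\sigma^2-1)_+\le C\kappa^{1/10}$. Now (C.4) and (C.7) imply
$$E|\sigma^2-1|+E\ell\le C\kappa^{1/10}.\tag{C.8}$$

**Step 7: Coverage.** For any random variable $X$ and $\delta>0$, applying (B.2) to $U_N/\sigma$ gives
$$\sup_t|\Pr(X\le t\mid P)-\Phi(t)|\le C\ell+C|\sigma^2-1|+\delta+\delta^{-2}E_P(X-U_N)^2.\tag{C.9}$$
The bound is trivial when $\sigma=0$. Take $X=z$ and $\delta=\kappa^{1/3}$. Averaging over $P$ and using (C.4) and (C.8) proves (3.3). ∎

### C.2 Proof of Theorem 3

By (3.2), $\varepsilon_N\to0$ implies (a). The converse under uniform integrability follows from $R_{2N}-R_N=\frac12E\log(S_{2N}/S_N)$.

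**Step 1: (a) implies (c).** Under (a), $\kappa\to0$, so the bounds of Section C.1 tend to zero. For $N\le n\le2N$, let $X$ be $\sqrt{n/N}$ times the average of $z_I$ over $I\subset\{1,\dots,n\}$. By (C.4), $\|X-U_n\|\to0$.

Put $p=n/(2N)\ge1/2$. Conditional independence given $P$ yields
$$E(W\mid D_n)=\sqrt p\,E(U_n\mid D_n),$$
$$E(W^2\mid D_n)=pE(U_n^2\mid D_n)+(1-p)E(\sigma^2\mid D_n).$$
By (2.1), (C.5) and (C.8), it follows that $E(X\mid D_n)\to0$ and $\operatorname{Var}(X\mid D_n)\to1$.

Given $D_n$, the variable $X$ is affine in $\beta$. Explicitly,
$$X-E(X\mid D_n)=(S_n/S_{2N})^{1/2}\,\tilde r\,z_n,$$
where $\tilde r$ averages $r_I$ over $I\subset\{1,\dots,n\}$. Since $\|\tilde r-1\|\le\sqrt\kappa$, we conclude that
$$S_n/S_{2N}\to1,\qquad z_n=U_n+o_p(1).\tag{C.10}$$

Let $V_0(P)$ be the smallest conditional median of $S_N$ given $P$. The values of $S_N$ on the two halves are conditionally i.i.d., and their ratio tends to one. The symmetrisation inequality
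$$\Pr(|Y-\operatorname{med}Y|\ge\delta)\le2\Pr(|Y-Y'|\ge\delta),$$
applied given $P$ to $Y=\log S_N$, shows that $S_N/V_0\to1$. Set $\psi=-\sqrt{V_0}\,\gamma_P$, so that $V=\sigma^2V_0$. Then (C.8) and (C.10) give (c).

**Step 2: (c) implies (b), and (b) implies (a).** The first implication follows from (B.2). Under (b), the pair $(z,z')$ converges in law to two independent standard normals. As $Ez^2=1$, the variables $z^2$ are uniformly integrable. So are the products $zz'$, and hence $\rho_N\to0$.

**Step 3: Proof of (d).** Let $w=E(z-z'\mid D_{2N})$, so that $\|z-z'-w\|\to0$ by (C.1). For any complex function $g$ of $D_N$ with $|g|\le1$, (2.1) gives $E(yge^{itw})=0$. Since $\|y-U\|\to0$, for each $t$,
$$\sup_g\big|E\{(z+z')ge^{it(z-z')}\}\big|\to0.$$

Given $(P,D_N)$, the law of $z'$ depends only on $P$. By (b) and $Ez'^2=1$,
$$E_Pe^{-itz'}\to e^{-t^2/2}\ \text{ in }L_2,\qquad E_P(z'e^{-itz'})\to-ite^{-t^2/2}\ \text{ in }L_1.$$
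Hence $\sup_g|E\{g(z-it)e^{itz}\}|\to0$. For $\chi(t)=E(e^{itz}\mid D_N)$, this means
$$E|\chi'(t)+t\chi(t)|\to0.$$
The integrand is at most $1+|t|$. By dominated convergence,
$$e^{t^2/2}\chi(t)-1=\int_0^te^{u^2/2}\{\chi'(u)+u\chi(u)\}\,du\to0\quad\text{in }L_1.$$
By (2.1), $|\chi(t)-e^{-t^2/2}|\le t^2$. Esseen's smoothing inequality and dominated convergence now give the first claim of (d).

Given $D_N$, the event $|T_N-\beta|\le t\sqrt{S_N/N}$ places $z$ in an interval of length $2t$. Such an interval has standard normal probability at most $2\Phi(t)-1$. Since $S_N/V\to1$, the second claim follows.

**Step 4: Proof of (e).** The variable $w=\sqrt N(T_N-m_N)/\sqrt{S_N}$ is a function of $D_N$. Thus (2.1) gives
$$E\{(z^2-1)\cos w\}=0.$$
Put $c=-E_P\{\psi(\varphi-\psi)\}/V$ and $v=E_P(\varphi-\psi)^2/V=O_p(1)$. Apply the bivariate Lindeberg theorem given $P$. The bounded Lipschitz distance between the conditional law of $(z,w)$ and the centred normal law with variances $1,v$ and covariance $c$ tends to zero.

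Under that normal law, $(z^2-1)\cos w$ has mean $-c^2e^{-v/2}$. Truncating $z^2$ and using its uniform integrability, we obtain $E(c^2e^{-v/2})\to0$. Since $v=O_p(1)$, this forces $c\to0$, which is (e). ∎

### C.3 Proof of Corollary 1

At length $N$, write $z_N^f=uz+d$, where $u=(S_N/f^V)^{1/2}$ and $d=\sqrt N(m_N-f^\beta)/\sqrt{f^V}$. By (2.1),
$$2\eta_N\ge E(u^2-1-2\log u+d^2)\ge E\{(u-1)^2+d^2\}=\|z_N^f-z\|^2.$$
We may assume $\varepsilon_N(f)+\eta_N\le1$. Then
$$\sqrt{\rho_N}\le\|E_Pz_N^f\|+\sqrt{2\eta_N}\le C\sqrt{\rho_N(f)}+\sqrt{2\eta_N}.$$
Also, $R_N-R_{2N}\le R_N(f)-R_{2N}(f)+\eta_N$. Hence $\varepsilon_N\le C\{\varepsilon_N(f)+\eta_N\}$.

The coverage bound follows from (C.9) with $X=z_N^f$ and $\delta=\{\varepsilon_N(f)+\eta_N\}^{1/3}$. The last claim follows from Theorem 3, since $u\to1$ and $d\to0$. ∎

## D Proofs for Sections 3.3 and 3.4

### D.1 Proof of Theorem 4

**Step 1: Part (i).** By Theorem 1, $R_{2^{j+1}}-R_{2^j}\le\rho_{2^j}/2$. The positive increments are therefore summable. As the curve is bounded below, so are the negative increments. Thus $\varepsilon_{2^j}\to0$, and (c) holds on the windows $[2^j,2^{j+1}]$.

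For $2^j\le N<2^{j+1}$, this gives the conditional normal limit of $z_N$. It also shows that $S_N/S_{2^{j+1}}$ and $S_{2N}/S_{2^{j+1}}$ both tend to one. Hence (b) holds along all $N$.

**Step 2: Part (ii).** Let $\gamma_j$ be the function $\gamma_P$ at length $2^j$. Projecting (C.5) onto Hoeffding degree one gives
$$\|\gamma_{j+1}(Z_1)-\gamma_j(Z_1)\|\le C\varepsilon_{2^j}^{1/2}.$$
So $\gamma_j$ converges in $L_2$ to some $\gamma_\infty$. By (C.8), $E_P\gamma_\infty=0$ and $E_P\gamma_\infty^2=1$ almost surely.

By (3.2), $\sum_j|(S_{2^{j+1}}/S_{2^j})^{1/2}-1|$ has finite mean. Hence $S_{2^j}$ converges almost surely to some $V\in(0,\infty)$. This limit is invariant under finite permutations of the observations, so it is a function of $P$ by the Hewitt–Savage law. Now (C.10) gives (c) along all $N$, with $\psi_P=-\sqrt V\gamma_\infty$.

**Step 3: Part (iii).** Let $p_N(P)=P^{\otimes N}\{m_N\le\beta(P)\}$ and $P_N'=P^{h/\sqrt N}$. By (b), $p_N(P)\to1/2$. Since $h$ is free, also $p_N(P_N')\to1/2$.

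Every subsequence has a further subsequence along which the expansion in (ii) holds in $P^{\otimes N}$-probability for almost every $P$. The tilts are locally asymptotically normal with score $h-E_Ph$. By Le Cam's third lemma, $\sqrt N\{m_N-\beta(P)\}$ then converges in law to $N\{E_P(\psi_Ph),V\}$ under sampling from $P_N'$. Therefore
$$p_N(P_N')=\Phi\left(\frac{\sqrt N\{\beta(P_N')-\beta(P)\}-E_P(\psi_Ph)}{\sqrt V}\right)+o_p(1).$$
The numerator must tend to zero, which is the first claim.

Under pathwise differentiability, it follows that $E_P\{(\psi_P-\psi_P^\star)h\}=0$ almost surely for each $h$ in the countable family. Both functions are centred, so density gives $\psi_P=\psi_P^\star$. ∎

### D.2 Proof of Theorem 5

By Theorem 1, for every $k\ge1$,
$$2\liminf\{R_N(f_N)-R_N\}\ge b\log k-\log(1-\rho+k\rho).$$
For $\rho>0$, the right side is maximised at $k=b(1-\rho)/\{\rho(1-b)\}\ge1$, where it equals $\operatorname{kl}(b\|\rho)$. For $\rho=0$, let $k\to\infty$. Applying the bound to the target along subsequences gives $\liminf\rho_N\ge b$.

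With the maximising $k$, the networks of Section 4.1 have twin correlation tending to $\rho$, by (4.1). They give equality in (3.1), so they attain the bound. ∎
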